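# RIS-assisted Cell-Free MIMO under Far-Field Scattering: Computational Limits on the Achievable Fraction of the Stability Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cell-free network assisted by a reconfigurable intelligent surface (RIS), semidefinite relaxation is known to stabilize a fraction π/4 of the stability region. This guarantee ignores the array geometry, so one may hope to improve it for physical correlation matrices. We prove two lower bounds for matrices generated by plane waves on a half-wavelength grid. Both assume P ≠ NP, concern designs that compute one configuration in polynomial time, and are worst-case statements proved at low signal-to-noise ratio (SNR). First, if the RIS consists of an unrestricted number of equal collinear panels, no design guarantees π/4 + ε. We also find the exact threshold for every even number of phase levels. Second, on a single uniform linear or square array with continuous phases, some fixed fraction below one cannot be guaranteed. In particular, maximizing a positive semidefinite Toeplitz form over unimodular vectors has no polynomial-time approximation scheme.

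## I. INTRODUCTION

When users arrive at random and leave after sending a file, a network is judged by the arrival rates it can sustain. Bou Chaaya, Assaad and Chahed [1] studied this question for RIS-assisted cell-free MIMO. They reduced the phase design to unimodular quadratic maximization and applied the relaxation of [2], which stabilizes a fraction π/4 of the stability region. With $L$ phase levels, the approximation ratio is $(L\sin(\pi/L))^2/(4\pi)$. For $L=2$, the real relaxation of [3] improves this to $2/\pi$.

For arbitrary positive semidefinite matrices, exceeding π/4, or $2/\pi$ in the binary case, is NP-hard [4]. Related finite-alphabet problems were treated in [5] under the Unique Games Conjecture. These hard matrices do not come from a propagation model. Under far-field scattering, the correlation of two elements depends only on their displacement [6], and such structure often helps. A Fourier vector solves the circulant problem with continuous phases exactly. Quadratic programs whose objective and constraints are all Toeplitz are tractable [7]. Moreover, Fourier phases are asymptotically optimal for a linear RIS with a fixed, well-behaved angular spectrum [8]. Hardness is known for some related discrete problems, such as cliques in circulant graphs [9] and binary phase-mask design [10].

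In this paper, we show that far-field structure does not remove the difficulty. With many collinear panels, the guarantees above are optimal for continuous phases and for every even $L$, unless P = NP. With one uniform panel and continuous phases, a constant part of the stability region remains out of reach in the worst case. We know of no earlier proof of either statement.

The first proof uses Feige's partition gadget [11], with a Poisson-type analysis in the spirit of [12], and realizes it with classical Riesz products. The second forces a chirp onto the surface, by an argument from the theory of nearly extremal Gowers norms [13], and uses the chirp to address the clauses of a formula. It also uses positions with distinct differences, as in [9], and the Carathéodory–Pisarenko description of singular Toeplitz matrices.

## II. SYSTEM MODEL

### A. CHANNEL MODEL

The $M$ elements occupy a set $\Omega\subset\mathbb Z$, measured in half-wavelengths. A surface of equal panels has
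$$\Omega=N\mathcal X+\{0,\dots,N-1\}$$
for a finite set $\mathcal X\subset\mathbb Z$. It is a single uniform linear array when $\mathcal X$ is an interval.

A *far-field* correlation matrix has entries $r(s-s')$, where $r(t)=\int_{-\pi}^{\pi}\exp(\mathrm i\omega t)\,d\mu(\omega)$. The probability measure $\mu$ is the angular power spectrum. By Herglotz's theorem, every positive definite sequence with $r(0)=1$ has this form.

The phases satisfy $\phi_s\in\mathcal V_L$, the set of $L$-th roots of unity, with $\mathcal V_\infty$ the unit circle. For transmit and receive correlations $\mathbf R_{\rm t},\mathbf R_{\rm r}$, the gain is
$$\eta(\phi)=\phi^H\mathbf R\phi,\qquad \mathbf R=\mathbf R_{\rm t}\odot\mathbf R_{\rm r}^{T}.$$
Its maximum $\eta^\star$ lies in $[M,M^2]$. We take $\mathbf R_{\rm t}$ to be the all-ones matrix, which is one broadside wave. Then $\mathbf R$ can be any far-field matrix.

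### B. UPLINK TRANSMISSION

We adopt the rate model of [1]. The rate at location $k$ is
$$R_k(\eta)=\log\Big(1+\frac{a_k\eta}{b\eta+\sigma^2}\Big),$$
where $a_k,b>0$ depend only on powers and path losses, and $\sigma^2$ is the noise power.

### C. USERS / FLOWS ARRIVAL MODEL

Flows reach location $k$ as a Poisson process of rate $\lambda_k$, with exponential sizes of mean one. Under a fixed configuration each location is an M/M/1 queue. The stability region is therefore $\Lambda^{\max}=\prod_k[0,R_k(\eta^\star))$.

**Definition 1.** A configuration *supports the fraction* $\gamma$ if it stabilizes $\gamma\lambda$ for every $\lambda\in\Lambda^{\max}$. A *design* is a polynomial-time algorithm that maps the network parameters to one configuration.

The largest supported fraction is $\gamma(\phi)=\min_kR_k(\eta(\phi))/R_k(\eta^\star)$. By concavity, it is at least $\eta(\phi)/\eta^\star$. Conversely, if $\sigma^2\ge M^2(b+\max_k a_k)/\varepsilon$, the bounds $x/(1+x)\le\log(1+x)\le x$ give
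$$\gamma(\phi)\le(1+\varepsilon)\,\eta(\phi)/\eta^\star.\tag{1}$$

## III. RIS PHASE SHIFTS DESIGN

By (1), it suffices to prove hardness of approximation for
$$\text{(P1)}\qquad\max_{\phi\in\mathcal V_L^{\Omega}}\ \sum_{s,s'\in\Omega}r(s-s')\,\bar\phi_s\phi_{s'}.$$

We first pass to a more convenient problem. For functions on $\Gamma=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$, put $\langle u,v\rangle=\mathbb E\,\bar uv$, and let $\hat u(\chi)=\langle\chi,u\rangle$ for each character $\chi$. Given finitely supported positive definite sequences $\kappa_\chi$, consider
$$\text{(P2)}\qquad G^\star=\max_{\phi_a:\Gamma\to\mathcal V_L}G(\phi),\qquad G(\phi)=\sum_\chi\sum_{a,a'\in\mathcal X}\kappa_\chi(a-a')\,\overline{\hat\phi_a(\chi)}\,\hat\phi_{a'}(\chi).$$

**Lemma 1.** *Let $T\ge1$ be an integer and $N=T^d|\Gamma|$. There is an explicit, finitely supported, positive definite $r$ for which the value of (P1) on $N\mathcal X+\{0,\dots,N-1\}$ lies between $(1-d/T)NG^\star$ and $(1+3/T)NG^\star$.*

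*Proof.* Set $X_1=1$ and $X_{i+1}=Tn_iX_i$. For $g\in\Gamma$ with $0\le g_i<n_i$, put $\iota(g)=\sum g_iX_i<N/T$. For finitely supported $\phi:\mathbb Z\to\mathbb C$, define
$$\phi^s_a(g)=\phi(s+aN+\iota(g)),\qquad Q(\phi)=\sum_{s=0}^{N-1}G(\phi^s),$$
where $G$ is now summed over all $a,a'\in\mathbb Z$. The quantity $G(\phi^s)$ is nonnegative and $N$-periodic in $s$. Thus $Q$ is a nonnegative shift-invariant form, and it defines $r$.

Let $\phi$ be feasible for (P1) and zero outside $\Omega$. If $s\le N-N/T$, then $\phi^s$ is feasible for (P2). Otherwise, split $\phi^s$ in two according to whether $s+\iota(g)<N$. Up to a shift of $a$, each part is supported on $\mathcal X$ and takes values in the convex hull of $\mathcal V_L$. By convexity each part has value at most $G^\star$, so $G(\phi^s)\le4G^\star$. This proves the upper bound.

For the lower bound, take an optimal family $(\phi_a)$. Write $s=\sum s_iX_i$ with $0\le s_i<Tn_i$, and set $\phi(aN+s)=\phi_a((s_i\bmod n_i)_i)$. If all $s_i<(T-1)n_i$, adding $\iota(g)$ causes no carry. Then $\phi^s$ is a translate of the optimal family and has value $G^\star$. This holds for a fraction $(1-1/T)^d\ge1-d/T$ of the indices $s$. ∎

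**Remark 1.** Below, $d$ and $T$ are constants, so $r$ has polynomially bounded support and is computable to any inverse-polynomial accuracy. We round it to rationals, increase $r(0)$ slightly to preserve positive definiteness, and divide by $r(0)$. Constant approximation gaps survive these steps.

**Remark 2.** The rank-one choice of $\mathbf R_{\rm t}$ is inessential. Replace $\Omega$ by $D\Omega+\{0,\dots,D-1\}$, and insert $D-1$ zeros between consecutive terms of both correlation sequences. Both matrices then have rank at least $D$, and (P1) splits into $D$ copies of the original instance.

## IV. STABILITY ANALYSIS WITH SEVERAL PANELS

Define
$$\gamma_2=\frac2\pi,\qquad\gamma_L=\frac{(L\sin(\pi/L))^2}{4\pi}\quad(L\ge4),\qquad\gamma_\infty=\frac\pi4.$$

**Theorem 1.** *Let $L$ be even or infinite, and let $\varepsilon>0$. Unless P = NP, no design supports the fraction $\gamma_L+\varepsilon$ in every far-field network whose RIS consists of equal collinear panels. The hard networks have low SNR, a growing number of panels, and aperture polynomial in $M$.*

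The randomized algorithms of [2], [3] support $\gamma_L-\varepsilon$ with high probability. Both of our theorems extend to randomized designs if NP ⊄ BPP. The thresholds are then exact: about 63.7% for one or two bits, 74.6% for three bits, and 78.5% for continuous phases.

*Proof.* We use the hardness of Label Cover [11], [14]. An instance is a bipartite graph with sides $U,V$ and degrees $d_U,d_V$, together with a map $\pi_{vu}:A\to B$ on each edge. Labels $\alpha_v\in A$ and $\beta_u\in B$ satisfy the edge if $\pi_{vu}(\alpha_v)=\beta_u$. For every $\delta>0$, with degrees and alphabets depending only on $\delta$, it is NP-hard to distinguish the following cases:

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a fraction $\delta$ of the edges.

By duplicating the vertices of $U$, we may assume $d_V\ge1/\delta$.

**Panels and clusters.** Create a panel $i=(u,x)$ for each $u\in U$ and each map $x$ from $B$ to the neighbors of $u$. For $v\in V$ and $\alpha\in A$, the *cluster* $C=(v,\alpha)$ contains the panels $(u,x)$ with $u\sim v$ and $x(\pi_{vu}(\alpha))=v$. Every cluster has $k=d_Vd_U^{|B|-1}$ panels, and there are $q=k|V|$ panels in total.

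Choose positive integer positions $a_i$ with no nontrivial integer relation $\sum c_ia_i=0$ satisfying $\sum|c_i|\le k+2$. A greedy choice avoids at most $(k+2)(2q+1)^{k+1}$ values at each step, so the positions are polynomially bounded.

Let $\kappa_C$ be the Fourier coefficients of the nonnegative function $\prod_{i\in C}(1+\cos a_i\theta)$. Then $\kappa_C(0)=1$. For $i\ne j$, the value $\kappa_C(a_i-a_j)$ is $1/4$ if $i,j\in C$, and zero otherwise.

**Frequencies.** Color the clusters so that distinct clusters $(v,\alpha)$ and $(v',\alpha')$ differ in color whenever $v,v'$ share a neighbor, including when $v=v'$. A constant number $d$ of colors suffices.

Fix a large integer $J$, and give the $n$-th cluster the number $\nu_C=1+4Jn$. Let $p$ be the least power of two above $2J\max\nu_C$. On $\Gamma=\mathbb Z_p^d$, define
$$z_C(g)=\exp\big(2\pi\mathrm i\,\nu_C\,g_{{\rm color}(C)}/p\big),\qquad\mathcal B_C=\{z_C^l:\ l\text{ odd},\ |l|\le J\}.$$
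These sets are disjoint, because $|l\nu_C|<p/2$ and the integer $l\nu_C\equiv l\pmod{4J}$ determines both $l$ and $C$. Let $P_C$ project onto the span of $\mathcal B_C$. A function in this span depends on one coordinate and changes sign when that coordinate is shifted by $p/2$.

In (P2), take $\kappa_\chi=\kappa_C$ for $\chi\in\mathcal B_C$, and $\kappa_\chi=0$ for all other characters. Parseval's identity gives
$$\frac S4\le G\le\frac S4+q,\qquad S=\sum_C\Big\|P_C\sum_{i\in C}\phi_i\Big\|^2.\tag{2}$$

**Yes case.** The clusters $(v,\alpha_v)$ partition the panels. On each panel of such a cluster, use $z_C$ rounded clockwise to $\mathcal V_L$. The rounded version of $t\mapsto\exp(2\pi\mathrm it/p)$ has only odd harmonics and total variation at most $2\pi$. Its $l$-th coefficient is therefore $O(1/|l|)$ for $|l|\le p/2$. Since multiplication by $\nu_C$ permutes $\mathbb Z_p$, we obtain
$$S\ge(1-O(1/J))\,kq.\tag{3}$$

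**No case.** Take any configuration with $S>0$, and put
$$Y_C=\sqrt{|V|/S}\;P_C\sum_{i\in C}\phi_i,\qquad Z_i=\sum_{C\ni i}Y_C.$$
Then $\sum\|Y_C\|^2=|V|$ and $\sum_i\langle\phi_i,Z_i\rangle=\sqrt{S|V|}$. Let $Z=Z_i(g)$ for uniform $i$ and $g$. Dividing by $q$ gives
$$\sqrt{\frac S{kq}}\le\mathbb E\max_{\zeta\in\mathcal V_L}{\rm Re}(\bar\zeta Z)=c_L\,\mathbb E_\theta\,\mathbb E\,|{\rm Re}(e^{-\mathrm i\theta}Z)|.\tag{4}$$
Here $c_L=\frac L2\sin\frac\pi L$, and $\theta$ is uniform over the $L/2$ edge directions of the regular $L$-gon. The equality holds because this polygon is the Minkowski sum of $L/2$ centered segments of length $2\sin(\pi/L)$. For $L=\infty$, take $c_\infty=\pi/2$ and $\theta$ uniform on the circle.

Fix $\theta$. Write $z={\rm Re}(e^{-\mathrm i\theta}Z)$ and $y_C={\rm Re}(e^{-\mathrm i\theta}Y_C)$. Set $w_v=\sum_\alpha\|y_{(v,\alpha)}\|^2$ and $\bar w=\mathbb E_vw_v\le1$.

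**Lemma 2.** *In the No case, $\mathbb E|z|\le\sqrt{2\bar w/\pi}+O(\delta^{1/12})$.*

*Proof.* Fix $u$ and $t>0$. For $v\sim u$, let $y_{v\beta}$ be the sum of $y_{(v,\alpha)}$ over $\alpha\in\pi_{vu}^{-1}(\beta)$. These variables are symmetric, and the coloring makes them independent. Their variances $w_{v\beta}$ satisfy $\sum_\beta w_{v\beta}=w_v$. Since $z=\sum_\beta y_{x(\beta)\beta}$,
$$\mathbb E[\cos tz\mid u]=\prod_\beta(1-\xi_\beta),\qquad \xi_\beta=\mathbb E_{v\sim u}\big(1-\mathbb E\cos ty_{v\beta}\big).$$
Each term in the last average lies between $0$ and $\min(2,t^2w_{v\beta}/2)$.

Both $1-\xi_\beta$ and $e^{-\xi_\beta}$ have modulus at most one, and they differ by at most $\xi_\beta^2/2$. Their products therefore differ by at most $\min(2,\|\xi\|_2^2/2)\le\|\xi\|_2$. With $\bar w_u=\mathbb E_{v\sim u}w_v$, this gives
$$\mathbb E[\cos tz\mid u]\ge e^{-t^2\bar w_u/2}-\|\xi\|_2.\tag{5}$$

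Let $D=\delta^{-1/3}$. Split $\xi=\xi'+\xi''$ into the contributions of neighbors with $w_v\le D$ and with $w_v>D$.

Give each $v$ the label $\alpha$ with probability $\|y_{(v,\alpha)}\|^2/w_v$, choosing arbitrarily if $w_v=0$. Let $p_u$ be the distribution of the projected label of a random neighbor of $u$. Labeling $u$ independently according to $p_u$ satisfies an expected fraction $\mathbb E_u\|p_u\|_2^2$ of the edges, so this quantity is at most $\delta$. Since $\xi'\le t^2Dp_u/2$ entrywise, $\mathbb E_u\|\xi'\|_2\le t^2\delta^{1/6}$.

Let $f_u$ be the fraction of neighbors with $w_v>D$. Then $\mathbb Ef_u\le1/D$ and
$$\|\xi''\|_2^2\le\|\xi''\|_\infty\|\xi''\|_1\le t^2f_u\bar w_u.$$
By Cauchy–Schwarz, $\mathbb E_u\|\xi''\|_2\le t\delta^{1/6}$. Averaging (5) and applying Jensen's inequality yields
$$1-\mathbb E\cos tz\le1-e^{-t^2\bar w/2}+(t+t^2)\delta^{1/6}.$$

Now use $\mathbb E|z|=\frac2\pi\int_0^\infty(1-\mathbb E\cos tz)\,t^{-2}dt$. Apply the last bound on $[\delta^{1/12},\delta^{-1/12}]$. Elsewhere use $\min(2,t^2/2)$, which is valid because $\mathbb Ez^2=\bar w\le1$. The Gaussian term contributes at most $\sqrt{2\bar w/\pi}$, and the rest contributes $O(\delta^{1/12})$. ∎

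The average of $\bar w$ over $\theta$ is $1/2$ for $L\ge4$, and at most $1$ for $L=2$. Thus (4), Lemma 2 and concavity give
$$S\le(\gamma_L+O(\delta^{1/12}))\,kq.$$
Compare this with (3), using (2) and $k\ge1/\delta$. Choose $\delta$ small, and then $J$ and $T$ large. Lemma 1 and (1) complete the proof. ∎

In summary, a satisfying labeling lets each panel serve exactly one scattering cluster. Without a good labeling, the panels see sums of contributions that are individually rare or small. Up to a vanishing error, such sums are no more favorable to phase-only reflection than a Gaussian field.

## V. STABILITY ANALYSIS WITH A SINGLE PANEL

Theorem 1 relies on the gaps between panels. We now remove them.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that it is NP-hard to approximate $\max_{|\phi_s|=1}\phi^H\mathbf R\phi$ within a factor $1-\varepsilon_0$, for positive semidefinite Toeplitz $\mathbf R$ with unit diagonal. Hence, unless P = NP, no continuous-phase design supports the fraction $1-\varepsilon_0/2$ in every far-field network with a uniform linear RIS. The same holds for uniform square arrays. The hard networks have low SNR.*

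We prepare the proof with two lemmas. By [11], there is $\delta_0>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses. Each clause has exactly three literals, and each variable occurs at most five times. After adding a clause on fresh variables if needed, and halving $\delta_0$, the number $n$ of occurrences is odd.

Index the occurrences by $\mathbb Z_n$. Let $\pi_1$ cycle the occurrences of each clause, and let $\pi_2=\pi_1^2$. Let $\pi_3$ cycle the occurrences of each variable. Put $s(x)=1$ if $x$ and $\pi_3x$ have the same polarity, and $s(x)=-1$ otherwise.

Write $e(t)=\exp(2\pi\mathrm it/n)$. For a permutation $\pi$ and a sign function $s$, define an operator on $L^2(\mathbb Z_n^2)$ by
$$U_{\pi,s}:\ \sum_\xi F_\xi(x)e(\xi y)\longmapsto\sum_\xi s(\pi^{-1}\xi)\,F_\xi(x+\xi-\pi^{-1}\xi)\,e(\xi y).$$
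It is unitary and commutes with translations. Direct substitution gives
$$U_{\pi,s}\,[g(x)e(xy)]=s(x)\,g(\pi x)\,e(\pi(x)y).\tag{6}$$

Our unknowns are functions on $\mathbb Z_n^2$. Nine are unimodular: $f_1,\dots,f_4,\chi_1,\chi_2,E_1,E_2,E_3$. Three are sign functions $b_0,b_1,b_2$, which are never all $-1$ at the same point. Put $E=f_3\bar f_4$.

Let $\Pi_1,\dots,\Pi_4$ project onto the functions of $x$, $y$, $x+y$ and $x-y$, respectively. Let $\Pi'_1,\Pi'_2$ project onto the multiples of $e(y)$ and $e(x)$. We impose the following tests:

- **(T1)** $f_j=\Pi_jf_j$ for all $j$, and $f_1f_2=f_3f_4$.
- **(T2)** $\chi_j=\Pi'_j\chi_j$ for both $j$, $E(x+1,y)=\chi_1E$, and $E(x,y+1)=\chi_2E$.
- **(T3)** $b_0=\Pi_1b_0$, and $E_j=U_{\pi_j,1}E$ for all $j$.
- **(T4)** $b_jE_j=U_{\pi_j,1}(b_0E)$ for $j=1,2$, and $b_0E_3=U_{\pi_3,s}(b_0E)$.

**Lemma 3.** *If the formula is satisfiable, the tests have an exact solution. If every test holds with $L^2$ error at most $\epsilon$, some assignment violates only a fraction $O(\epsilon^2)$ of the clauses.*

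*Proof.* For the first claim, take $f_1=e(x^2/2)$, $f_2=e(y^2/2)$, $f_3=e((x+y)^2/4)$ and $f_4=e((x-y)^2/4)$, dividing in $\mathbb Z_n$. Then $E=e(xy)$. Let $b_0(x)=1$ exactly when occurrence $x$ is true, and put $b_j=b_0\circ\pi_j$. The tests determine the remaining unknowns, and (6) verifies (T4).

For the second claim, we may assume $\epsilon$ is small. Write $u\approx v$ for $\|u-v\|=O(\epsilon)$, with absolute constants. Put $\Delta_hu=u(\cdot+h)\bar u$. On unimodular functions, these operations commute, respect products, and preserve $\approx$.

By (T1), $\Delta_hf_j$ depends, up to $\approx$, only on the value of the $j$-th linear form at $h$. Any two of the four forms are a coordinate system, since $n$ is odd. Given $h_1,h_2,h_3$, we can therefore move them into the kernels of $x$, $y$ and $x-y$, respectively, without changing their values under $x+y$. Since $f_3\approx f_1f_2\bar f_4$, it follows that
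$$\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}f_3\approx1.$$
The same holds for $f_4$, and hence for $F=E\,e(-xy)$.

For unimodular $u$, we have the identities
$$\sum_\chi|\hat u(\chi)|^4=\mathbb E_h|\mathbb E\Delta_hu|^2=1-\tfrac12\mathbb E_{h,h'}\|\Delta_h\Delta_{h'}u-1\|^2.\tag{7}$$
If this quantity is $1-O(\epsilon^2)$, Parseval's identity shows that $u$ is within $O(\epsilon)$ of a unimodular multiple of a character. Thus $\Delta_hF\approx c_h\psi_h$ for every $h$, with $\psi_h$ a character.

Distinct characters are orthogonal, so the identity $\Delta_{h+h'}F=(\Delta_hF)(\cdot+h')\,\Delta_{h'}F$ forces $\psi_{h+h'}=\psi_h\psi_{h'}$. By (T2), $\psi_{(1,0)}=\psi_{(0,1)}=1$, so every $\psi_h$ is trivial. Applying (7) to $F$ now shows that $E\approx c\,e((x+x_0)(y+y_0))$ with $|c|=1$. The tests are translation invariant, so we may assume $E\approx c\,e(xy)$.

By (T3), $b_0\approx b(x)$ for a sign function $b$, and $E_j\approx c\,e(\pi_j(x)y)$. Then (T4) and (6) give
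$$b_1\approx b\circ\pi_1,\qquad b_2\approx b\circ\pi_2,\qquad b\approx s\cdot(b\circ\pi_3).$$
All but $O(\epsilon^2n)$ clauses therefore contain an occurrence with $b=1$. All but $O(\epsilon^2n)$ variables receive consistent values from $b$, and each inconsistent variable affects at most five clauses. ∎

**Lemma 4.** *There are constants $k$ and $h_0<h_1$ for which the following is NP-hard. The input is a translation-invariant operator $0\preceq H\preceq I$ on $L^2(\Gamma)^k$, where $\Gamma=\mathbb Z_n^2\times\mathbb Z_2$. The task is to distinguish $h^\star\le h_0$ from $h^\star\ge h_1$, where*
$$h^\star=\min_{\beta:\Gamma\to\{\pm1\}^k}\langle\beta,H\beta\rangle.$$
*In these instances, some minimizer has mean zero.*

*Proof.* Work first on $\mathbb Z_n^2$, and stack all test errors into one vector. By Lemma 3, its norm is at least a constant $\epsilon_1>0$ in the unsatisfiable case. Restrict the unimodular unknowns to $\mathcal V_J$. For a large constant $J$, rounding an exact solution gives norm at most $\epsilon_1/4$.

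The unknowns now take joint values in a fixed finite alphabet $\Sigma$. Let $p_\ell$ be the indicator function of the letter $\ell$. Every product in the tests is a linear combination of these indicators. The error vector is thus $\mathcal Ap$, for a translation-invariant linear operator $\mathcal A$ of bounded norm.

Introduce sign functions $\beta_0$ and $(\beta_\ell)_{\ell\in\Sigma}$. Put $p_\ell=(\beta_\ell+\beta_0)/2$, and consider the quadratic form
$$\|\mathcal Ap\|^2+W\|\beta_0-\mathbb E\beta_0\|^2+W\Big\|\sum_\ell p_\ell-\beta_0\Big\|^2.$$
In the satisfiable case, its minimum is at most $\epsilon_1^2/16$.

Suppose its value is at most $\epsilon_1^2/4$. After a global sign change, $\beta_0=1$ and $p$ encodes exactly one letter, outside a fraction $O(1/W)$ of the points. Repairing these points changes $\|\mathcal Ap\|$ by $O(W^{-1/2})$. For a large constant $W$, the repaired norm is below $\epsilon_1$, which excludes the unsatisfiable case.

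Rescale the form by a constant and apply it to each of the two slices of $\Gamma$. The minimum is unchanged by this doubling. It is attained by using a minimizer on one slice and its negative on the other. ∎

*Proof of Theorem 2.* We embed $H=(H_{ij})$ in (P2), with $\mathcal X=\{-3k^2,\dots,3k^2\}$ and $q=|\mathcal X|$. Implied constants may depend on $k$.

**Active blocks.** For $1\le i,j\le k$, set
$$a_i=2k^2+ki,\qquad a'_j=k^2+j,\qquad A=\{\pm a_i,\pm a'_j\}.$$
The numbers $t_{ij}=a_i-a'_j$ are distinct and lie in $[k^2,2k^2)$. The only ordered pairs in $A$ with difference $t_{ij}$ are $(a_i,a'_j)$ and $(-a'_j,-a_i)$.

Put $c=1-1/(8k)$ and $v=1-c^2$. Let $f_a=c$ on $A$, and $f_a=1$ elsewhere in $\mathcal X$. The real function $\sum_af_ae^{\mathrm ia\theta}$ is within $1/2$ of $\sin(q\theta/2)/\sin(\theta/2)$. It therefore alternates in sign at the $q$ points $(2l+1)\pi/q$, and has $q-1$ distinct zeros $\vartheta$ in $(0,2\pi)$. By the Vandermonde determinant, the Toeplitz form
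$$P(m)=\sum_\vartheta\Big|\sum_am_ae^{\mathrm ia\vartheta}\Big|^2$$
vanishes exactly on the multiples of $f$.

**The cost.** For unimodular functions $\phi_a$ on $\Gamma$, write $m_a=\mathbb E\phi_a$ and $\psi_a=\phi_a-m_a$. For $\tau\ge1$, define
$$\mathcal C=\tau^7P(m)+\tau^3(\|f\|^2-\|m\|^2)+{\rm Re}\sum_{i,j}\sum_{a-a'=t_{ij}}\langle\psi_a,(\tau\delta_{ij}-H_{ij})\psi_{a'}\rangle+2\tau kv.$$
We claim that
$$2vh^\star-O(1/\tau)\le\min\mathcal C\le2vh^\star.\tag{8}$$

Let $\Psi=(\psi_{a_i})_i$ and $\Psi'=(\psi_{a'_i})_i$. The pairs $(a_i,a'_j)$ contribute
$$\mathcal D={\rm Re}\langle\Psi,(\tau I-H)\Psi'\rangle.$$
Put $\tilde u(g)=\overline{u(-g)}$. Each $H_{ij}$ is a Fourier multiplier, so $\langle u,H_{ij}u'\rangle=\langle\tilde u',H_{ij}\tilde u\rangle$. The mirrored pairs thus contribute the same expression $\mathcal D$, evaluated on the family $(\tilde\phi_{-a})_a$.

For the upper bound in (8), take a mean-zero minimizer $\beta$. Set
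$$\phi_{a_i}=c+\mathrm i\sqrt v\,\beta_i,\qquad\phi_{a'_i}=c-\mathrm i\sqrt v\,\beta_i,\qquad\phi_{-a}=\tilde\phi_a,$$
and put $\phi_a=1$ outside $A$. Then $m=f$, and both copies of $\mathcal D$ equal $vh^\star-\tau kv$.

For the lower bound, rotate all phases so that $m=tf+w$, with $t\ge0$ and $w\perp f$. Let $\rho=\|m-f\|$. Since $f_0=1$ and $|m_0|\le1$, we have $t\le1+\|w\|$. Considering $t\le1$ and $t>1$ separately gives
$$\|f\|^2-\|m\|^2=(1-t^2)\|f\|^2-\|w\|^2\ge\rho-O(\|w\|).$$
Also, $P(m)\ge c_0\|w\|^2$ for a constant $c_0>0$. Minimizing over $\|w\|$ shows that the first two terms of $\mathcal C$ total at least $\tau^3\rho-O(1/\tau)$.

Outside $A$ we have $\|\psi_a\|^2=1-|m_a|^2\le2\rho$. Pairs with an index outside $A$ therefore contribute $O(\tau\sqrt\rho)$. On $A$ we have $\|\psi_a\|^2=v+O(\rho)$.

Suppose that $|z|=|z'|=1$ and $|z+z'-2c|=\epsilon$. The identity $|2c-z|^2-1=4c(c-{\rm Re}\,z)$ gives ${\rm Re}\,z=c+O(\epsilon)$. Hence $z$ is within $O(\epsilon)$ of one of the points $c\pm\mathrm i\sqrt v$. Apply this pointwise to $\phi_{a_i}$ and $\phi_{a'_i}$, and put $\zeta=\|\Psi+\Psi'\|$. We obtain sign functions $\beta$ with $\|\Psi-\mathrm i\sqrt v\beta\|=O(\zeta+\rho)$. Consequently,
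$$\mathcal D\ge\tfrac\tau2\zeta^2-\tau kv+vh^\star-O(\zeta+\tau\rho)\ge vh^\star-\tau kv-O(1/\tau+\tau\rho).$$
The mirrored copy obeys the same bound. Since $\rho$ is bounded,
$$\mathcal C\ge2vh^\star+\tau^3\rho-O(\tau\sqrt\rho)-O(1/\tau)\ge2vh^\star-O(1/\tau).$$
This proves (8). For a large constant $\tau$, Lemma 4 gives an NP-hard constant additive gap for $\min\mathcal C$.

**Return to the array.** In Fourier coordinates,
$$\mathcal C=C_0+\sum_\chi\sum_{a,a'}c_\chi(a-a')\,\overline{\hat\phi_a(\chi)}\,\hat\phi_{a'}(\chi).$$
Here $C_0$ is constant, and the Hermitian sequences $c_\chi$ are supported on $|t|<q$. They satisfy $\sum_t|c_\chi(t)|<B$ for a constant $B$. Thus $\kappa_\chi(t)=B\mathbf 1_{t=0}-c_\chi(t)$ is positive definite.

For these sequences, Parseval's identity gives $G=Bq+C_0-\mathcal C$ and $0\le G\le2Bq$. The additive gap is therefore a constant multiplicative gap for (P2). Apply Lemma 1 with $d=3$ and a large constant $T$. Since $\mathcal X$ is an interval, the resulting matrix is Toeplitz, and (1) gives the statement on stability.

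For an $M\times M$ array, let all waves travel in the horizontal plane. The matrix becomes $\mathbf R\otimes\mathbf 1\mathbf 1^T$. By convexity, its optimal gain is $M^2\eta^\star$, so the gap is unchanged. ∎

In summary, the form $P$ singles out the active blocks, and the couplings make those blocks carry sign functions. These functions must encode a chirp, on which translation-invariant operators can carry out the permutations that describe the formula.

## VI. CONCLUSION

We examined how far the stability guarantees of [1] can be improved under far-field scattering. Unless P = NP, π/4 cannot be exceeded for surfaces with an unrestricted number of panels, and the same holds for $\gamma_L$ at every even $L$. A single uniform array with continuous phases admits no polynomial-time approximation scheme.

These are worst-case bounds. Their angular spectra depend on the array size, so they are consistent with [8]. They do not cover a controller that keeps searching for exponentially long. The constant $\varepsilon_0$ is very small and was not optimized. We leave open the exact threshold for a single panel, and the several-panel threshold for odd $L$.
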